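# One state equation for next-token prediction at every context length and sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the teacher–student model of An and Huang: one linear self-attention head with diagonal weights, trained on $P$ sequences of $N$ Gaussian tokens in dimension $D$. Their theory takes $P$ proportional to $D$ and leaves finite $P$ open. We prove that one state equation gives the posterior variance, estimation errors and free energy for all $N$ and $P$. The normalized posterior variance is predicted within $CD^{-c}$ in mean, uniformly in $N$, $P$, temperature and ridge. At bounded signal-to-ridge ratio the error is $D^{-1/2}$ up to logarithms, and this exponent is optimal. For fixed $P$ and $N/D\to\nu$ with $P\nu\ne1$, we also analyze the minimum-norm estimator with noisy labels. As $\kappa=1-P\nu\downarrow0$, its limiting error diverges like $\kappa^{-4}$ for $P=1$, $\kappa^{-1}\ln(1/\kappa)$ for $P=2$, and $\kappa^{-1}$ for $P\ge3$. A second descent occurs only for $P\ge3$. Beyond the threshold the error is of order $D$ for one sequence and $\ln D$ for two.

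*Introduction.*— Transformers [1] are trained to predict the next token, and solvable models help to show how the number and length of training sequences affect what is learned. Such models exist for in-context regression [2] and attention-indexed networks [3]. An and Huang [4] introduced one for next-token prediction. Using random-matrix and replica calculations, they obtained a state equation for $P\propto D$ at fixed $N$, and ridge shrinkage for $P\propto D$ and $N\propto D$. At fixed $N$ they found a symmetric double-descent peak at $PN=D$. Their Letter states no error bounds. It sets aside finitely many long sequences, noting that the state equation must then change.

Here we find that equation and prove it for all $(N,P)$ at once, so both regimes of [4] follow as limits. We then show that the double descent of [4], which has the form familiar from least squares [5], changes when there are few sequences.

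The relevant random matrix is a sum of dependent Hadamard products. Nearby results treat independent sample vectors [6], Hadamard products of independent covariance matrices [7], and multiple descent caused by zeros in the design [8]. For $P=1$ our equation is Voiculescu's free multiplicative convolution [9], and for fixed $P$ it has the form expected from freeness over the diagonal [10]. We use the rotation identities of Pastur and Vasilchuk [11], the leave-one-out method [6,12], and the splitting of the sphere used for least singular values [13]. All proofs are in the Supplemental Material (SM) below.

*Model.*— Let $X^\mu\in\mathbb R^{D\times N}$, $\mu\le P$, have iid $\mathcal N(0,1/D)$ entries and columns $x_a^\mu$. The last column is the query. Put
$$
V_\mu=X^\mu X^{\mu\top},\qquad g^\mu=\sqrt D\,x_N^\mu,\qquad G_\mu=\operatorname{diag}(g^\mu),\qquad \Xi=\sum_\mu G_\mu^2 .
$$
With attention weights $\operatorname{diag}(w)$, the output at the query is $A_\mu w$, where $A_\mu=V_\mu G_\mu/(N\sqrt D)$. The labels are $y^\mu=A_\mu w^*+\xi^\mu$, with $w^*\sim\mathcal N(0,I)$ and independent Gaussian noise of variance $\hat\Delta/(N^2D)$ per coordinate.

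The Gibbs weight is $\exp\big(-\frac\beta{2P}\sum_\mu\|A_\mu w-y^\mu\|^2-\frac\lambda2\|w\|^2\big)$. Its precision matrix is
$$
H=\lambda I+\theta K,\qquad K=\sum_{\mu=1}^PG_\mu V_\mu^2G_\mu,\qquad \theta=\frac{\beta}{PN^2D}.
$$
For a single data set, define
$$
\chi=\frac1D\operatorname{tr}H^{-1},\qquad Q_1^{(0)}=\frac{\lambda^2}D\operatorname{tr}H^{-2},\qquad \mathcal L=\frac1D\ln\det\frac H\lambda .
$$

*Random matrix theory.*— Let $\nu=N/D$. Let $s$ have the Marchenko–Pastur law with an atom $(1-\nu)_+$ at zero and density $\sqrt{(s_+-s)(s-s_-)}/(2\pi s)$ on $[s_-,s_+]$, where $s_\pm=(1\pm\sqrt\nu)^2$. Independently, let $\omega=2$ with probability $1/N$ and $\omega=1$ otherwise. Set $\sigma=\omega s^2$.

The entry $\Xi_{11}$ is chi-squared with $P$ degrees of freedom. With $f(x)=x/(1+x)$, put
$$
F(u)=\mathbb Ef(u\sigma),\qquad \Gamma(t)=\mathbb Ef(t\Xi_{11}),\qquad b=\theta P\,\mathbb E\sigma=\theta P\Big(1+\frac1N\Big)\nu(1+\nu).
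$$
The signal strength $b$ agrees asymptotically with both normalizations in [4]. The state equation is
$$
\boxed{\;p=\Gamma(t)=PF(u),\qquad tu\,(P-p)=\frac\theta\lambda\,p\;}\tag{1}
$$
From its solution define
$$
\Lambda=\frac1{t\Gamma'(t)}+\frac1{PuF'(u)}-\frac{P}{p(P-p)},
$$
$$
\mathcal L_\star=\mathbb E\ln(1+t\Xi_{11})+P\,\mathbb E\ln(1+u\sigma)+P\ln(1-p/P).
$$

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. For all $D\ge3$, $N,P\ge1$ and $\theta,\lambda>0$, Eq. (1) has a unique solution with $t,u>0$, and*
$$
\mathbb E|\lambda\chi-(1-p)|\le C(1+b/\lambda)^C(\ln D)^C\,D^{-1/2}.\tag{2}
$$
*Moreover,*
$$
\mathbb E|\lambda\chi-(1-p)|+\mathbb E\big|Q_1^{(0)}-(1-p-\Lambda^{-1})\big|\le CD^{-c},\tag{3}
$$
$$
\mathbb E|\mathcal L-\mathcal L_\star|\le CD^{-c}\,[1+\ln(1+b/\lambda)].\tag{4}
$$
*The exponent $1/2$ in (2) cannot be increased.*

To recover [4], let $P\to\infty$ with $b/\lambda$ bounded. Then $\Xi_{11}/P\to1$, and (1) reduces to $u=\theta\chi$ and $1-\lambda\chi=PF(\theta\chi)$. For fixed $N$ and $P=\alpha D$, this becomes
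$$
\frac1\chi=\lambda+\alpha\Big[\frac{(N-1)\theta}{1+\theta\chi}+\frac{2\theta}{1+2\theta\chi}\Big].
$$
If instead $PN/D\to\infty$ as well, it becomes $\chi=1/(\lambda+b)$. These are the two laws of [4]. For finite $P$, the fluctuations of $\Xi_{11}$ survive and both equations in (1) are needed.

*Observables.*— Write $\tau=\theta\hat\Delta$. Let $Q_1$ and $Q_0$ be the mean squared errors per coordinate of the posterior mean and of a Gibbs sample, averaged over teacher and noise. Gaussian integration [4] gives
$$
Q_1=Q_1^{(0)}+\tau\big(\chi-Q_1^{(0)}/\lambda\big),\qquad Q_0=Q_1+\chi .
$$
Hence Theorem 1 yields
$$
\mathbb E\Big|Q_1-\Big(1-p+\frac{\tau/\lambda-1}{\Lambda}\Big)\Big|\le C(1+\tau/\lambda)D^{-c}.
$$
For noiseless labels, the partition function satisfies
$$
D^{-1}\mathbb E_{w^*}\ln Z=\tfrac12\ln(2\pi/\lambda)-\tfrac12\mathcal L-\tfrac\lambda2(1-\lambda\chi),
$$
so (3) and (4) also determine the free energy.

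Following [4], we measure the Bayes and Gibbs test errors by $Q_1$ and $Q_0$. The exact normalized test errors contain one more term, from the all-ones direction. SM VI bounds its mean by
$$
C\Big(1+\frac{1+\tau}\lambda\Big)\Big(\frac{\ln D}{NP}+\frac{\lambda}{bD}\Big).\tag{5}
$$

*Extensive context length.*— We now fix $P$ and let $N/D\to\nu$. Sending $\beta\to\infty$ or $\lambda\to0$ at finite $D$ turns the posterior mean into the minimum-norm least-squares estimator. Its error is
$$
Q_1=\frac{\dim\ker K}{D}+\hat\Delta\,v,\qquad v=\frac1D\operatorname{tr}K^+,
$$
where $K^+$ is the pseudoinverse. The term $v$ is sensitive to the smallest eigenvalues and needs an argument beyond Theorem 1. In this limit $F$ is computed with $\sigma=s^2$.

**Theorem 2.** *Fix $P$ and let $N/D\to\nu\in(0,\infty)$ with $P\nu\neq1$. Then $\dim\ker K=(D-PN)_+$ with probability tending to one, and the following hold.*

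*(a) If $P\nu<1$, then $v\to Pt_0/(1-\nu)^2$ in probability, where $\Gamma(t_0)=P\nu$.*

*(b) If $P\nu>1$ and $P\ge3$, then $v\to\frac{P-1}{P-2}\,u_0$ in probability, where $PF(u_0)=1$.*

*(c) If $P=2$ and $\nu>1/2$, then $c_\nu\ln D\le v\le C_\nu\ln D$ with probability tending to one, for some $c_\nu,C_\nu>0$.*

*(d) If $P=1$ and $\nu>1$, then $v/D$ converges in law to $\nu(\nu-1)^{-3}\mathcal Z^{-2}$, with $\mathcal Z$ standard normal.*

*Test-error scaling law.*— Let $\kappa=|1-P\nu|\to0$. The limits in (a) and (b) behave as follows (SM VII).

| | $P\nu<1$ | $P\nu>1$ |
|---|---|---|
| $P=1$ | $\dfrac{\pi}{2\kappa^4}$ | no finite limit; $v$ of order $D$ |
| $P=2$ | $\dfrac{4\ln(1/\kappa)}{\kappa}$ | no finite limit; $v$ of order $\ln D$ |
| $P\ge3$ | $\dfrac{P^3}{(P-1)^2(P-2)\,\kappa}$ | $\dfrac{P^3}{(P-1)^2(P-2)\,\kappa}$ |

With label noise, the symmetric peak therefore requires at least three sequences. The reason is that weight $i$ enters the labels only through the query coordinates $g_i^\mu$. Its variance is proportional to $1/\Xi_{ii}$, which has finite mean exactly when $P\ge3$. A longer context adds no queries and cannot remove this divergence.

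As a check, expanding (b) at large $P$ gives $(P\,\mathbb E\sigma)^{-1}[1+\zeta/P+O(P^{-2})]$ with $\zeta=2+\frac{1+4\nu}{\nu(1+\nu)}$. This is the correction found in [4].

*Concluding remarks.*— Equation (1) describes the model of [4] at every context length and sample size, and it settles the finite-$P$ case. The assumptions of that model remain: linear attention, diagonal weights, Gaussian tokens and a loss at the last position. We have not optimized the exponent $c$. Theorem 2 excludes the threshold itself and growing $P$, and in case (c) it gives only the order of growth.

## Supplemental Material

### I. Preliminaries

The quantities in Theorem 1 depend on $\theta$ and $\lambda$ only through $\theta/\lambda$, so we set $\lambda=1$. Write
$$
\langle Y\rangle=D^{-1}\operatorname{tr}Y,\quad B_\mu=\sqrt\theta\,V_\mu G_\mu,\quad R=\Big(I+\sum_\mu B_\mu^\top B_\mu\Big)^{-1},\quad d=\min(N,D).
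$$
The notations $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le C(1+b)^C(\ln D)^Cy$. We use the Gaussian Poincaré inequality and three standard facts.

1. The singular values of an $m\times k$ standard Gaussian matrix, $m\ge k$, lie in $[\sqrt m-\sqrt k-x,\sqrt m+\sqrt k+x]$ with probability at least $1-2e^{-x^2/2}$ [14].
2. If two matrices with $D$ columns differ by rank $k$, the spectral distribution functions of their $D\times D$ Gram matrices differ by at most $k/D$ [12, Thm. A.44]. Thus a rank-$k$ change of the stacked matrix $(B_\mu)_\mu$ changes $\langle R\rangle$ by at most $k/D$.
3. If $y$ has iid centered entries with bounded eighth moment, then $\|y^\top Yy-\mathbb Ey^\top Yy\|_{L^4}\le C\|Y\|_F$ [12, Lemma B.26].

Every fixed moment of $\|V_\mu\|/(1+\nu)$ and of $\|G_\mu\|^2/\ln D$ is bounded. Also $\operatorname{rank}V_\mu\le d$, and
$$
\theta(1+\nu)^2\,d/D\le 2b/P.\tag{S1}
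$$
Hence $\theta\langle V_\mu^2\rangle$ and $\langle B_\mu^\top B_\mu\rangle$ are $\lesssim1/P$ in every fixed $L^k$. By Jensen's inequality,
$$
\mathbb E\langle R\rangle\ge(\mathbb E\langle R^{-1}\rangle)^{-1}\gtrsim1 .
$$

Write $V=V'+xx^\top$, where $x$ is the query and $g=\sqrt Dx$. Then
$$
\mathbb EV'=\frac{N-1}DI,\qquad \mathbb EV'^2=\frac{(N-1)(D+N)}{D^2}I,\qquad \mathbb E\|g\|^2g_i^2g_j^2=(D+4)(1+2\delta_{ij}).
$$
Expanding $V^2$ gives
$$
\mathbb E\,GV^2G=aI+a'\mathbf 1\mathbf 1^\top,\qquad a=\mathbb E\sigma+\frac{2N+4}{D^2},\qquad a'=\frac{D+2N+2}{D^2}.\tag{S2}
$$
Here $\mathbb E\sigma=(N+1)(D+N)/D^2$. Thus $0\le a-\mathbb E\sigma\le3\,\mathbb E\sigma/D$ and $a'\le3\,\mathbb E\sigma/(N+1)$.

In the *decoupled model*, the query inside each $V_\mu$ is replaced by an independent copy, while $G_\mu$ is kept. This changes the stacked matrix by rank at most $2P$. The bounds following (S1) hold in this model too.

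**Lemma 1.** *In the original and decoupled models, each of*
$$
\langle R\rangle,\qquad \langle G_1^2R\rangle,\qquad \langle G_1^2(I+t\Xi)^{-1}R\rangle,\qquad \langle B_1RB_1^\top\rangle
$$
*has variance $\lesssim1/D$, uniformly in deterministic $t\ge0$.*

*Proof.* For a fixed symmetric $Y$,
$$
\nabla_{B_\rho}\langle YR\rangle=-\tfrac2DB_\rho RYR,\qquad 
\nabla_{B_\rho}\langle B_1RB_1^\top\rangle=\tfrac2D\big(\delta_{\rho1}B_1R-B_\rho RB_1^\top B_1R\big).
$$
Both gradients have rank at most $d$, and $\|B_\rho R^{1/2}\|\le1$. Their squared Frobenius norms are therefore at most $4\|Y\|^2d/D^2$ and $16d/D^2$.

Regard $B_\rho$ as a function of the standard Gaussian variables of sequence $\rho$. Its derivative, measured in Frobenius norm, is bounded by
$$
\sqrt\theta\,\big(\|V_\rho\|+2\|V_\rho\|^{1/2}\|G_\rho\|/\sqrt D\big).
$$
By (S1), these gradients contribute $\lesssim P\theta(1+\nu)^2d/D^2\lesssim1/D$ to the Poincaré bound.

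In the second and third quantities, $Y$ is diagonal and $Y_{ii}$ depends on $(g_i^\rho)_\rho$, with gradient of norm at most $4|g_i^1|$. This adds $O(1/D)$. ∎

**Lemma 2.** *For $u>0$, $\;|\mathbb E\langle f(uV_1^2)\rangle-F(u)|\le(1+3u\nu)/D$.*

*Proof.* Replacing $\sigma$ by $s^2$ changes $F$ by at most $\Pr(s>0)/N\le1/D$.

Put $z=i\sqrt u$, $\mathcal Q=(I+zV)^{-1}$ and $m=\langle\mathcal Q\rangle$. Then $\operatorname{Re}m=1-\langle f(uV^2)\rangle$ and $z\langle V\mathcal Q\rangle=1-m$. Gaussian integration by parts gives
$$
\mathbb E\langle V\mathcal Q\rangle=\mathbb E\big[\nu m-m(1-m)-zD^{-1}\langle V\mathcal Q^2\rangle\big].
$$
So $\bar m=\mathbb Em$ satisfies
$$
z\bar m^2+(1+z\nu-z)\bar m-1=\epsilon,\qquad |\epsilon|\le\sqrt u\operatorname{Var}m+u\nu/D .
$$
Poincaré's inequality gives $\sqrt u\operatorname{Var}m\le4uD^{-2}\,\mathbb E\langle\sqrt uV|\mathcal Q|^4\rangle\le2u\nu/D^2$. Thus $|\epsilon|\le3u\nu/D$.

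The Marchenko–Pastur value $m_0=\mathbb E(1+zs)^{-1}$ solves the same quadratic with $\epsilon=0$. Subtracting gives
$$
(\bar m-m_0)(z\bar m+1/m_0)=\epsilon.
$$
We have $\operatorname{Re}(z\bar m)\ge0$. Also $\operatorname{Re}(1/m_0)\ge1$, since $|m_0|^2\le\operatorname{Re}m_0$. Hence $|\bar m-m_0|\le|\epsilon|$. ∎

### II. The state equation

Put $h(u)=F(u)/[u(1-F(u))]$, $\ell=\ln\theta$ and $p_\infty=\min(1,P\nu)$.

**Lemma 3.**

*(i) Equation (1) has a unique solution. For every $u'>0$, $p$ lies between $PF(u')$ and $\Gamma(\theta h(u'))$.*

*(ii) $p\le b$, $\ \partial_\ell p=1/\Lambda>0$, $\ |\partial_\ell^2p|\le1$ and $\partial_\ell\mathcal L_\star=p$. Also $\mathcal L_\star\to0$ as $\theta\to0$.*

*(iii) $p_\infty(1-Cb^{-1/16})\le p\le p_\infty$.*

*Proof.* (i) Equation (1) is equivalent to $t=\theta h(u)$ and $PF(u)=\Gamma(\theta h(u))$. Since $xf'(x)=f(1-f)$, Jensen's inequality gives
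$$
uF'\le F(1-F),\qquad t\Gamma'\le\Gamma(1-\Gamma).\tag{S3}
$$
So $h$ is nonincreasing, with $h(0+)=\mathbb E\sigma$.

The function $PF(u)$ increases strictly from $0$, whereas $\Gamma(\theta h(u))$ is nonincreasing with values in $(0,1)$. As $u\to\infty$, the second tends to $0$ if $\nu<1$, and the first tends to $P$ if $\nu\ge1$. They therefore cross exactly once. The height of the crossing lies between their values at any $u'$.

(ii) First, $p=\Gamma(t)\le Pt\le b$. Let
$$
\gamma_1=t\Gamma'(t),\qquad \gamma_2=PuF'(u),\qquad \gamma_3=p(1-p/P).
$$
Differentiating $\ell=\ln t+\ln u+\ln(P-p)-\ln p$ gives $d\ell/dp=\gamma_1^{-1}+\gamma_2^{-1}-\gamma_3^{-1}=\Lambda$.

By (S3), $\gamma_1,\gamma_2\le\gamma_3$ and $\gamma_1\le1/4$. Hence $\Lambda\ge\gamma_j^{-1}$ for all $j$, and $\Lambda\ge4$. Since $x\partial_x[f(1-f)]=f(1-f)(1-2f)$, we have $|d\gamma_j/dp|\le1$ for all $j$. Thus $|d\Lambda/dp|\le3\Lambda^2$, and $|\partial^2_\ell p|\le3/\Lambda\le1$.

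Finally,
$$
d\mathcal L_\star=p\,d\ln t+p\,d\ln u-\frac{P\,dp}{P-p}=p\,d\ell,
$$
and $p,t,u$ all vanish as $\theta\to0$.

(iii) Let $n=\min(\nu,1)$. The upper bound follows from $F\le n$ and $\Gamma\le1$. For the lower bound we may assume that $b$ is large.

For $\nu\notin[1/4,4]$ we have $s_-\ge c(1+\nu)$. For the other $\nu$, the density of $s$ is at most $Cs^{-1/2}$. In both cases
$$
\mathbb E\big[(s/(1+\nu))^{-1/4};\,s>0\big]\le Cn .
$$
Take $u'=\sqrt b/(1+\nu)^2$ and use $1-f(x)\le x^{-1/8}$. This gives $F(u')\ge n(1-Cb^{-1/16})\ge n/2$, and then
$$
P\theta h(u')\ge P\theta F(u')/u'\ge\sqrt b/4.
$$
By convexity, $\mathbb E(\Xi_{11}/P)^{-1/8}\le\mathbb E|g_1^1|^{-1/4}<\infty$. Hence $\Gamma(\theta h(u'))\ge1-Cb^{-1/16}$. Now apply (i). ∎

By part (i), it is enough to find one $u$ for which
$$
PF(u)=1-r+\tilde O(D^{-1/2}),\qquad \Gamma(\theta h(u))=1-r+\tilde O(D^{-1/2}),\tag{S4}
$$
where $r=\mathbb E\langle R\rangle$. We do this separately for small and large $P$. In each case we first modify the model in a way that changes $r$ by $O(D^{-1/2})$.

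### III. Few sequences: $P\le\sqrt D$

Pass to the decoupled model, which changes $r$ by at most $2P/D$. Write $G=G_1$, $T=\theta V_1^2$ and $M=GRG$. Define
$$
q=\mathbb E\langle M\rangle,\qquad \psi=\mathbb E\langle TM\rangle,\qquad t=\frac\psi q,\qquad u=\frac{\theta q}{1-\psi}.
$$
Exchangeability gives $P\psi=1-r$, so $1-\psi\ge r\gtrsim1$. Cauchy–Schwarz gives $(\mathbb E\langle|G|\rangle)^2\le q\,\mathbb E\langle R^{-1}\rangle$, so $1\ge q\gtrsim1$. In particular $u\,\mathbb E\sigma\lesssim1/P$.

Let $\Omega_{jk}=e_je_k^\top-e_ke_j^\top$. Let $\partial_{jk}$ be the derivative at $\epsilon=0$ under $T\mapsto e^{\epsilon\Omega_{jk}}Te^{-\epsilon\Omega_{jk}}$. The matrix $T$ has a rotation-invariant law and is independent of all the other blocks and of every $G_\mu$. Hence $\mathbb E\,\partial_{jk}Y=0$ for the matrices $Y$ used below.

For any $L$ and any symmetric $S,M$, direct expansion gives
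$$
\frac1{D^2}\sum_{j,k}\big(L[\Omega_{jk},S]M\big)_{jk}=\langle L\rangle\langle SM\rangle-\langle LS\rangle\langle M\rangle+\frac1D\big\langle(SL^\top-L^\top S)M\big\rangle.\tag{S5}
$$
The last term vanishes for $L=I$. For $S=T$ it is at most $2\|L\|\|M\|\langle T\rangle/D$ in absolute value.

*First identity.* Take $\Phi=(I+t\Xi)^{-1}$ and $Y=G\Phi RG$. Then $\partial_{jk}Y=-Y[\Omega_{jk},T]M$, so (S5) gives
$$
\mathbb E\big[\langle Y\rangle\langle TM\rangle-\langle YT\rangle\langle M\rangle\big]=\tilde O\big(1/(PD)\big).
$$
By Lemma 1, replacing $\langle TM\rangle$ by $\psi$ costs a covariance of size $\tilde O(1/D)$, and $1/D\le1/(P\sqrt D)$. Replacing $\langle M\rangle$ by $q$ costs $\tilde O(1/(P\sqrt D))$, because $|\langle YT\rangle|\le\|G\|^2\langle T\rangle$. Dividing by $q$,
$$
\mathbb E\langle\Phi R\,GTG\rangle=t\,\mathbb E\langle\Phi RG^2\rangle+\tilde O\big(1/(P\sqrt D)\big).
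$$
The same holds for each sequence. Sum over them and use $R\,\theta K=I-R$:
$$
\mathbb E\langle\Phi\rangle=\mathbb E\langle\Phi R(I+t\Xi)\rangle+\tilde O(D^{-1/2})=r+\tilde O(D^{-1/2}).
$$
That is,
$$
\Gamma(t)=1-r+\tilde O(D^{-1/2}).\tag{S6}
$$

*Second identity.* Now take $\Phi=T(1-\psi+qT)^{-1}$ and $Y=\Phi M$. Then
$$
\partial_{jk}Y=[\Omega_{jk},\Phi]M-\Phi M[\Omega_{jk},T]M .
$$
Since $\|\Phi\|\le1/q$, two applications of (S5) give
$$
\mathbb E\Big[\langle\Phi M\rangle\big(1-\langle TM\rangle\big)+\big(\langle T\Phi M\rangle-\langle\Phi\rangle\big)\langle M\rangle\Big]=\tilde O\big(1/(PD)\big).
$$
We have $0\preceq\Phi\preceq T/(1-\psi)$ and $0\preceq T\Phi\preceq T/q$. So $\langle\Phi\rangle$, $\langle\Phi M\rangle$ and $\langle T\Phi M\rangle$ are $\lesssim1/P$ in $L^2$. By Lemma 1, we may replace $\langle TM\rangle$ by $\psi$ and $\langle M\rangle$ by $q$ at cost $\tilde O(1/(P\sqrt D))$.

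Since $(1-\psi+qT)\Phi=T$ and $q\Phi=f(uV_1^2)$, the result is
$$
\psi=\mathbb E\langle f(uV_1^2)\rangle+\tilde O\big(1/(P\sqrt D)\big).
$$
Lemma 2 now gives $PF(u)=P\psi+\tilde O(D^{-1/2})$, which is the first half of (S4).

For the second half, Jensen's inequality gives $1-F(u)\ge(1+u\,\mathbb E\sigma)^{-1}\gtrsim1$. Therefore
$$
P|\theta h(u)-t|=\frac{P|F(u)-\psi|}{q(1-F(u))}\lesssim D^{-1/2}.
$$
As $\Gamma$ is $P$-Lipschitz, (S6) completes (S4).

### IV. Many sequences: $P>\sqrt D$

Here we keep the dependence on the query. Replace each $B_\mu$ of the original model by $B_\mu\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^\top/D$. This changes the stacked matrix by rank at most one, and $\langle R\rangle$ by at most $1/D$.

Let $R'$ be the resolvent with sequence 1 deleted. Put $\tilde R=\Pi R'\Pi$ and $\varrho=\langle\tilde R\rangle$. Then $0\preceq\tilde R\preceq I$ and $\tilde R\mathbf 1=0$, and $\tilde R$ is independent of $X=X^1$. Since $|\varrho-\langle R\rangle|\le1/D+\langle B_1^\top B_1\rangle$, Lemma 1 gives
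$$
\mathbb E|\varrho-r|\lesssim D^{-1/2}.\tag{S7}
$$
The Woodbury identity and exchangeability give
$$
1-r=P\,\mathbb E\langle f(\theta VG\tilde RGV)\rangle.
$$
We claim that, uniformly in $\tilde R$,
$$
\mathbb E_X\langle f(\theta VG\tilde RGV)\rangle=F(\theta\varrho)+\tilde O\big(1/(P\sqrt D)\big).\tag{S8}
$$
In both cases below we use $\mathbb E_X\langle VG\tilde RGV\rangle=a\varrho$, which follows from (S2), and $P^{-2}\le1/(P\sqrt D)$.

*Case $N>D$.* Here $\theta(1+\nu)^2\le2b/P$ and $\sigma\le8(1+\nu)^2$. Using $0\le x-f(x)\le x^2$, we get
$$
\mathbb E_X\langle f(\theta VG\tilde RGV)\rangle=\theta\varrho a+\tilde O(P^{-2}),\qquad F(\theta\varrho)=\theta\varrho\,\mathbb E\sigma+\tilde O(P^{-2}).
$$
Since $\theta|a-\mathbb E\sigma|\le3b/(PD)$, (S8) follows.

*Case $N\le D$.* Put $S=X^\top X$ and $\mathcal E=X^\top G\tilde RGX$. The matrix $VG\tilde RGV$ has the same nonzero eigenvalues as $\mathcal G=S^{1/2}\mathcal ES^{1/2}$.

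Since $\tilde R\mathbf 1=0$, we can write $\mathcal E_{jk}=y_j^\top\tilde Ry_k$, with $y_j=Gx_j$ for $j<N$ and $(y_N)_i=(g_i^2-1)/\sqrt D$. The rows of $\sqrt D\,(y_1,\dots,y_N)$ are iid and centered, with covariance $\operatorname{diag}(1,\dots,1,2)$. Their entries have bounded moments.

Set $\mathcal E_0=\varrho\operatorname{diag}(1,\dots,1,2)$. By Fact 3 and polarization, every entry of $\mathcal E-\mathcal E_0$ and of $S-I$ has $L^4$ norm at most $CD^{-1/2}$. Their Frobenius norms thus have $L^4$ norm at most $CN/\sqrt D$. For $\mathcal D=\mathcal G-\mathcal E_0$,
$$
\|\mathcal D\|_F\le\|S\|\,\|\mathcal E-\mathcal E_0\|_F+2\big(1+\|S\|^{1/2}\big)\|S-I\|_F .
$$
Hence $\mathbb E_X\|\mathcal D\|_F^2\le CN^2/D$.

Let $\mathcal Q=(I+\theta\mathcal E_0)^{-1}$. Two applications of the resolvent identity give
$$
\big|\operatorname{tr}f(\theta\mathcal G)-\operatorname{tr}f(\theta\mathcal E_0)-\theta\operatorname{tr}\mathcal Q^2\mathcal D\big|\le\theta^2\|\mathcal D\|_F^2 .
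$$
Write $\mathcal Q^2=k_0I+k_1e_Ne_N^\top$, where $|k_0|,|k_1|\le1$. We have $\mathbb E_X|\mathcal D_{NN}|\le CN/\sqrt D$. By (S2),
$$
\mathbb E_X\operatorname{tr}\mathcal D=\varrho\,[(N+1)\nu+(2N+4)/D].
$$
Therefore
$$
\mathbb E_X\operatorname{tr}f(\theta\mathcal G)=\operatorname{tr}f(\theta\mathcal E_0)+\theta k_0\varrho(N+1)\nu+O\Big(\frac{\theta N}{\sqrt D}+\frac{\theta^2N^2}D\Big).\tag{S9}
$$

On the deterministic side,
$$
DF(\theta\varrho)=\sum_{j\le N}\mathbb E\big[f(\theta(\mathcal E_0)_{jj}s^2)\,\big|\,s>0\big].
$$
Given $s>0$, we have $\mathbb E(s^2-1)=\nu$ and $\mathbb E(s^2-1)^2\le C\nu$. Expanding about $s^2=1$ gives
$$
DF(\theta\varrho)=\operatorname{tr}f(\theta\mathcal E_0)+\theta\nu\operatorname{tr}\mathcal Q^2\mathcal E_0+O(\theta^2N\nu).
$$
Since $\operatorname{tr}\mathcal Q^2\mathcal E_0=k_0\varrho(N+1)+2k_1\varrho$, this also has the form of the right side of (S9). Divide by $D$ and use $\theta\nu\le b/P$ to obtain (S8).

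*Conclusion.* The map $\varrho\mapsto PF(\theta\varrho)$ is $b$-Lipschitz. So (S7) and (S8) give the first half of (S4) with $u=\theta r$.

Next, $F(u)\le b/P$ and $(1-F(u))^{-1}\le1+b/P$. Hence
$$
P\theta h(u)=\frac{PF(u)}{r(1-F(u))}=\frac{1-r}r+\tilde O(D^{-1/2}).
$$
Since $\operatorname{Var}(\Xi_{11}/P)=2/P$, we have $|\Gamma(t)-f(Pt)|\le2(Pt)^2/P$. As $f((1-r)/r)=1-r$, the second half of (S4) follows.

### V. Proof of Theorem 1

Equation (S4), Lemma 3(i) and Lemma 1 prove (2).

*Uniformity in temperature.* Let $\hat p=1-\langle R\rangle$, viewed as a function of $b$. Choose $b_1=D^{c_1}$ with $c_1>0$ so small that (2) is at most $CD^{-1/4}$ for $b\le b_1$.

Both $\hat p$ and $p$ increase with $b$ and are at most $p_\infty$; for $\hat p$ this holds because $\operatorname{rank}K\le\min(D,PN)$. So for $b>b_1$,
$$
|\hat p(b)-p(b)|\le p_\infty-p(b_1)+|\hat p(b_1)-p(b_1)|.
$$
By Lemma 3(iii), $\sup_b\mathbb E|\hat p-p|\le\epsilon:=CD^{-c}$.

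*Derivative.* We have $Q_1^{(0)}=1-\hat p-\partial_\ell\hat p$ and $|\partial_\ell^2\hat p|\le1$. A finite difference of step $\sqrt\epsilon$ and Lemma 3(ii) give $\mathbb E|\partial_\ell\hat p-1/\Lambda|\le3\sqrt\epsilon$. This proves (3), after decreasing $c$.

*Free energy.* We have $\partial_\ell\mathcal L=\hat p$, and $\mathbb E\hat p\le Cb$ by (S2). Hence
$$
\mathbb E|\mathcal L-\mathcal L_\star|\le\int_0^b\min(Cx,\epsilon)\,\frac{dx}x .
$$
This proves (4), again after decreasing $c$.

*Sharpness.* Take $P=1$, $N=D$ and $\theta=1$. In the decoupled model $K=\rho K^\circ$, where $\rho=\|g\|^2/D$ is independent of $K^\circ$. With probability tending to one, the slope of $x\mapsto\langle(I+xK^\circ)^{-1}\rangle$ on $[1/2,2]$ is comparable to $-\langle R-R^2\rangle$. By (3) and Fact 2, $\langle R-R^2\rangle$ converges in probability to a positive constant.

Now $\sqrt D(\rho-1)$ has a nondegenerate Gaussian limit, and decoupling changes $\chi$ by at most $2/D$. So $\mathbb E|\chi-x|\ge cD^{-1/2}$ for every deterministic $x$ and all large $D$. ∎

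### VI. The exact test error

Let $\delta=w-w^*$ and $e=\mathbf 1/\sqrt D$. By (S2), the test error normalized by its isotropic scale $a/N^2$ is
$$
\frac{N^2}a\,\mathbb E_{\rm new}\|A_{\rm new}\delta\|^2=\frac{\|\delta\|^2}D+\frac{a'}a(e^\top\delta)^2,\qquad \frac{a'}a\le\frac3{N+1}.\tag{S10}
$$
For both the posterior mean and a Gibbs sample, the second-moment matrix of $\delta$ is at most $(1+(1+\tau)/\lambda)R$, where $R=\lambda H^{-1}$. It remains to bound $e^\top Re$, and we may again take $\lambda=1$. We use
$$
e^\top Re=\min_{(z_\mu)}\Big\{\Big\|e-\sum_\mu B_\mu^\top z_\mu\Big\|^2+\sum_\mu\|z_\mu\|^2\Big\}.
$$
Put $k=1+(N+1)/D$. Then $\mathbb E\,GVx_N=ke$ and $\mathbb E\|GVx_N\|^2\le Ck^2\ln D$. Choosing $z_\mu=x_N^\mu/(Pk\sqrt\theta)$ gives
$$
\mathbb E\,e^\top Re\le\frac{C\ln D}P+\frac1{P\theta k^2}\le\frac{C\ln D}P+\frac{N+1}{bD}.
$$
Together with (S10), this proves (5).

### VII. Proof of Theorem 2 and the scaling laws

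In this section constants may depend on $P$ and $\nu$. The abbreviation "w.h.p." means with probability tending to one.

**Lemma 4.** *If $P\nu<1$, then w.h.p. $K$ has rank $PN$ and its nonzero eigenvalues are at least $c$. If $P\nu>1$, then w.h.p. $c\,\Xi\preceq K\preceq C\,\Xi$.*

*Proof.* We use the following net argument twice. Let $Y$ be an $m\times k$ random matrix with $m\ge(1+\epsilon_0)k$, where $m$ and $k$ are of order $D$. Suppose that $\|Y\|\le L$ w.h.p. Let $\mathcal S$ be a set of unit vectors such that, for each $z\in\mathcal S$, the coordinates of $Yz$ are independent Gaussians with arbitrary means and variances at least $\eta_0^2/D$.

Bounding the density gives $\Pr(\|Yz\|\le2\epsilon)\le(C\epsilon/\eta_0)^m$. The set $\mathcal S$ has an $(\epsilon/L)$-net of size at most $(3L/\epsilon)^k$. For a small enough fixed $\epsilon$, a union bound gives $\inf_{z\in\mathcal S}\|Yz\|\ge\epsilon$ w.h.p.

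Below we condition on the queries.

*Case $P\nu<1$.* Let $\mathcal Y=(G_1X^1,\dots,G_PX^P)$, a $D\times PN$ matrix. Since $\nu<1$, Fact 1 gives $X^{\mu\top}X^\mu\succeq cI$ w.h.p., and so $K\succeq c\,\mathcal Y\mathcal Y^\top$.

Let $Y$ consist of the rows $i$ of $\mathcal Y$ with $\eta\le|g_i^\mu|\le1/\eta$ for all $\mu$. For small $\eta$, w.h.p. there are at least $(1+\epsilon_0)PN$ such rows, and $\|Y\|\le C/\eta$.

The $P$ query columns of $Y$ have entries $(g_i^\mu)^2/\sqrt D$. By the law of large numbers, their Gram matrix converges to a positive definite matrix. Hence, for a small fixed $\rho_0$, we have $\|Yz\|\ge c$ for every unit $z$ whose non-query part has norm at most $\rho_0$.

For every other unit $z$, the coordinates of $Yz$ are independent Gaussians of variance at least $\eta^2\rho_0^2/D$, so the net argument applies. Thus the least singular value of $\mathcal Y$ is bounded below. Since $\operatorname{rank}K\le PN$, the claim follows.

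*Case $P\nu>1$.* The upper bound follows from $\|V_\mu\|\le C$. Put $U_\mu=G_\mu\Xi^{-1/2}$, so that $\sum_\mu U_\mu^2=I$. Let $\tilde X^\mu$ be the first $N-1$ columns of $X^\mu$, and let $Y$ stack the blocks $\tilde X^{\mu\top}U_\mu$. Then $Y$ is $P(N-1)\times D$, and $\|Y\|\le C$ w.h.p.

Let $\mathcal I=\{i:\min_\mu|(U_\mu)_{ii}|<\eta\}$. For small $\eta$, w.h.p. $|\mathcal I|\le N/4$. Apply Fact 1 to the rows in $\mathcal I$ of each $\tilde X^\mu$. This gives $\|Yz\|\ge c\|z\|$ for all $z$ supported on $\mathcal I$. Hence $\|Yz\|\ge c/2$ for unit $z$ with $\|z_{\mathcal I^c}\|\le\rho_0$, if $\rho_0$ is small.

Every other unit $z$ has $\|U_\mu z\|\ge\eta\rho_0$ for all $\mu$, so the net argument applies. Thus $\|Yz\|\ge c$ on the whole sphere. For unit $z$, Cauchy–Schwarz and $\sum_\mu\|U_\mu z\|^2=1$ give
$$
z^\top\Xi^{-1/2}K\Xi^{-1/2}z=\sum_\mu\|V_\mu U_\mu z\|^2\ge\Big(\sum_\mu z^\top U_\mu V_\mu U_\mu z\Big)^2\ge\|Yz\|^4\ge c^4 .\qquad∎
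$$

Lemma 4 gives the stated dimension of $\ker K$.

*Parts (a) and (b).* If $k_j$ are the nonzero eigenvalues of $K$, then
$$
v-\theta\Big(\frac{\operatorname{rank}K}D-\hat p\Big)=\frac1D\sum_j\frac1{k_j(1+\theta k_j)}.\tag{S11}
$$
In case (a), the right side is at most $C/\theta$ w.h.p. In case (b), eigenvalue monotonicity bounds it w.h.p. by
$$
\frac1D\sum_i\frac1{c\,\Xi_{ii}(1+\theta c\,\Xi_{ii})}.
$$
This converges to its mean as $D\to\infty$. The mean vanishes as $\theta\to\infty$, because $\mathbb E\,\Xi_{11}^{-1}=1/(P-2)<\infty$.

At fixed $\theta$, Theorem 1 and Lemma 3(i) show that $\hat p$ converges in probability to the solution $p$ of (1) with $\sigma=s^2$. So $v$ converges in probability to $\lim_{\theta\to\infty}\theta(p_\infty-p)$, which we now compute. Lemma 3 holds with the same proof for $\sigma=s^2$, so $p\to p_\infty$. We use the Marchenko–Pastur moment
$$
\mathbb E[s^{-2};s>0]=\frac{\nu}{|1-\nu|^3}\qquad(\nu\ne1).\tag{S12}
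$$

In case (a), $t\to t_0$ and $u\to\infty$. By (1), $\theta/u\to t_0(1-\nu)/\nu$. By (S12), $u(\nu-F(u))\to\nu(1-\nu)^{-3}$. Hence
$$
\theta(P\nu-p)=\frac\theta u\,Pu\big(\nu-F(u)\big)\longrightarrow\frac{Pt_0}{(1-\nu)^2}.
$$

In case (b), $u\to u_0$, $t\to\infty$ and $\theta/t\to(P-1)u_0$. Hence
$$
\theta(1-p)=\frac\theta t\,\mathbb E\frac t{1+t\Xi_{11}}\longrightarrow\frac{P-1}{P-2}\,u_0 .
$$

*Part (c).* By Lemma 4, $v$ is comparable to $\langle\Xi^{-1}\rangle$ w.h.p. For $P=2$ we have $\Pr(\Xi_{11}^{-1}>x)\sim1/(2x)$. The weak law for such tails [15, §VII.7] gives $\langle\Xi^{-1}\rangle/\ln D\to1/2$ in probability.

*Part (d).* Here $v=D^{-1}\sum_ig_i^{-2}(V^{-2})_{ii}$. The law of $V$ is rotation invariant, and $\|V^{-1}\|\le C$ w.h.p. Concentration on the sphere and a union bound give $\max_i|(V^{-2})_{ii}-\langle V^{-2}\rangle|\to0$ in probability. By (S12), $\langle V^{-2}\rangle\to\nu/(\nu-1)^3$.

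The variables $g_i^{-2}$ have the Lévy stable law of index $1/2$, so $D^{-2}\sum_ig_i^{-2}$ has exactly the law of $\mathcal Z^{-2}$. This proves (d). ∎

Lemma 4 also shows that, in all four cases, the last term of (S10) contributes $O((1+\hat\Delta v)/N)$ w.h.p. So Theorem 2 describes the exact test error as well.

*Scaling laws.* As $t\to\infty$, the chi-squared density gives
$$
1-\Gamma(t)\sim\sqrt{\frac\pi{2t}}\ \ (P=1),\qquad \frac{\ln t}{2t}\ \ (P=2),\qquad \frac1{(P-2)t}\ \ (P\ge3).
$$
Solving $1-\Gamma(t_0)=\kappa$ and substituting in (a) gives the column $P\nu<1$ of the table. For $P=1$, note that $1-\nu=\kappa$.

For $P\ge3$ and $P\nu=1+\kappa$, we have $\kappa/P=\nu-F(u_0)\sim\nu/[(1-\nu)^3u_0]$. So $u_0\sim(1-1/P)^{-3}/\kappa$, and (b) gives the remaining entry.
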